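\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\II}{\mathrm{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\IC}{\mathsf{IC}}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\HS}{\mathsf{HS}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\eps}{\varepsilon}

\title{A Characterization of the Hypothesis Classes\\ with Finite Information Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which hypothesis classes can be learned while retaining only a bounded number of bits about the training sample? Nachum, Shafer and Yehudayoff defined the information complexity $\IC(\cH)$ as the mutual information between sample and output that no proper and consistent learner for $\cH$ can avoid, and showed that the VC dimension does not control it. We determine exactly when it is finite. For every binary class, $\IC(\cH)<\infty$ if and only if three combinatorial parameters are finite: the VC dimension, the hollow star number, and a new parameter, the \emph{web number}. This holds if and only if $\cH$ has a stable sample compression scheme, with outputs in the closure of $\cH$, in which one added example can lead to only boundedly many outputs.

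It follows that information $o(\log m)$ on samples of size $m$ can always be reduced to $O(1)$, and that bounded-information learners for closed classes can be derandomized. Finite classes of bounded information complexity are computed by boundedly many equality tests, and so are learnable with pure differential privacy from boundedly many examples.
\end{abstract}

\section{Introduction}

A learner can compress its data in two senses. It can \emph{keep few examples}, as a sample compression scheme does. It can also \emph{keep few bits}, meaning that the mutual information $\II(S;A(S))$ between its i.i.d.\ input $S$ and its output $A(S)$ is small. Either property implies generalization \citep{LW86,XR17,BMNSY18}. The classes that can be learned in the first way are those of finite VC dimension \citep{MY16}. This paper identifies the classes that can be learned in the second way.

We work with the definition of \citet{NSY18}. Let $\IC_m(\cH)$ be the least worst-case value of $\II(S;A(S))$ over proper and consistent, possibly randomized, learners with sample size $m$. The \emph{information complexity} of $\cH$ is $\IC(\cH)=\sup_m\IC_m(\cH)$. Building on \citet{BMNSY18}, they exhibited classes of VC dimension $d$ on a domain $\cX$ with information complexity $\Omega(d\log\log(|\cX|/d))$. They asked for general constructions of low-information learners, singled out the classes with information complexity $o(m)$, and asked whether low information is in some sense equivalent to learnability. Behind these questions is a more basic one: \emph{which classes have low information complexity?}

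Our answer has two sides. The first is a complete list of obstructions. Two of them are familiar: a large VC dimension $\VC(\cH)$, and a large hollow star number $\HS(\cH)$, which is the size of the largest minimal unrealizable sample. The third is new. A \emph{web} is a finite graph whose edges are labeled by samples of equal length, such that
\begin{itemize}[nosep]
\item the samples at each vertex differ in one position only, and one hypothesis fits them all;
\item no hypothesis fits all the samples along a cycle.
\end{itemize}
The \emph{web number} $\W(\cH)$ is the supremum, over all webs, of the ratio of edges to vertices.

The second side is a normal form for learners. A \emph{$(k,b)$-scheme} is a stable sample compression scheme of size $k$, with outputs in the pointwise closure of $\cH$, that has one more property. Once the target and a sample are fixed, adding one example of the target can produce at most $b$ different outputs. (See Definitions~\ref{def:web} and~\ref{def:scheme}.)

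\begin{theorem}[\textbf{Characterization}]\label{thm:main}
For every class $\cH\subseteq\{0,1\}^\cX$ the following are equivalent.
\begin{enumerate}[label=(\arabic*),nosep]
\item $\IC(\cH)<\infty$.
\item $\IC_m(\cH)$ is finite for every $m$, and $\IC_m(\cH)=o(\log m)$.
\item $\VC(\cH)$, $\HS(\cH)$ and $\W(\cH)$ are all finite.
\item $\cH$ has a $(k,b)$-scheme for some $k,b\in\mathbb N$.
\end{enumerate}
A $(k,b)$-scheme gives $\IC(\cH)\le 2k\log(6kb)$. Moreover, each of the three quantities $\IC(\cH)$, $\max\{\VC(\cH),\HS(\cH),\W(\cH)\}$ and $\min(k+b)$ is bounded by a function of either of the others. These functions do not depend on $\cH$ or $\cX$.
\end{theorem}

None of the three parameters can be dropped, and $o(\log m)$ cannot be replaced by $O(\log m)$ (Examples~\ref{ex:thr}, \ref{ex:indep} and~\ref{ex:log}). The earlier lower bounds show that keeping few examples does not imply keeping few bits. Theorem~\ref{thm:main} shows that the reverse implication holds, and it names the property that a compression scheme must have in addition. The proof has three further consequences.

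\begin{corollary}\label{cor:main}
There is a function $f$ such that the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item \textbf{Derandomization.} Let $\cH$ be closed (for instance, finite), with $\IC(\cH)\le I$. Then a single deterministic, proper and consistent learner has output entropy at most $f(I)$, for all sample sizes and all realizable distributions.
\item \textbf{Dichotomy.} If $\VC(\cH)$ and $\HS(\cH)$ are finite, then either $\sup_m\IC_m(\cH)<\infty$, or $\IC_m(\cH)=\infty$ for some fixed $m$.
\item \textbf{Equality tests.} Let $\cX$ be finite and $\IC(\cH)\le I$. Then one can assign sets $N(h)$ and $N(x)$ of size at most $f(I)$ to the hypotheses and the points, so that $h(x)$ is determined by $x$ and $N(h)\cap N(x)$. Hence $\cH$ is improperly learnable with pure differential privacy, with a sample size that depends only on $I$ and on the accuracy, confidence and privacy parameters.
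\end{enumerate}
\end{corollary}

The characterization is qualitative. The functions that bound $k$ and $b$ grow very quickly, and we do not try to optimize them.

\subsection*{Related work}

\textbf{Proper and consistent learners.} \citet{BMNSY18} and \citet{NSY18} prove lower bounds for thresholds and their products. \citet{BMNSY18} also give upper bounds for particular classes, and for all VC classes when the marginal distribution is known. \citet{NY19} bound the information on average over a prior on the target. We are not aware of an earlier criterion for the finiteness of $\IC(\cH)$.

\textbf{Approximate learners.} If the learner may be improper and inconsistent, then bounded information is achievable exactly when the Littlestone dimension is finite \citep{LM20,PNG22}; see also \citet{MSS23}. This does not settle the question for $\IC$. Example~\ref{ex:grid} has Littlestone dimension $2$ and hollow star number at most $3$, it is learnable with pure differential privacy, and its information complexity is unbounded.

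\textbf{Stable compression and conditional information.} The hollow star number and the modern theory of stable compression come from \citet{BHMZ20}. For the conditional mutual information of \citet{SZ20}, \citet{HDMR21} show that stable compression suffices for a constant bound, and that proper learners cannot always attain one. Our hollow star lower bound adapts the coupon collector argument used in these works. \citet{HW26} obtain evaluated conditional information $O(\VC(\cH))$ for every class. These conditional measures are bounded for thresholds, so they do not detect webs.

\textbf{Borrowed ideas.} Our last step is the usual conversion of a mistake-bounded learner into a compression scheme \citep{FW95}. Helly-type numbers were used to make online learners proper by \citet{HLM21}. Matrices computed by boundedly many equality tests are studied by \citet{HHH23}. Corollary~\ref{cor:main}(c) was suggested by an analogy with model theory, where the absence of pseudoplanes forces a weakly normal structure \citep{HP87}. We use no results from that theory.

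\subsection*{Proof Outline}

In Section~\ref{sec:lower} we study \emph{pencils}, which are families of samples in which a single example varies. A low-information learner attaches a distribution on $\cH$ to each pencil, and pencils that meet receive overlapping distributions. A duality theorem shows that such distributions exist exactly when there are no dense webs.

In Section~\ref{sec:upper} we bound the output entropy of a $(k,b)$-scheme. A self-bounding argument makes the bound independent of the sample size.

Section~\ref{sec:construction} is the core of the paper. It turns overlapping distributions into a $(k,b)$-scheme. Properness is the key: every output is also a possible target, so the distributions form a Markov kernel on $\cH$ that can be iterated. This allows deterministic rounding with respect to one position in the sample. The rounding yields the equality tests, and these let us treat all positions at once. Section~\ref{sec:char} assembles the pieces and handles infinite domains.

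\section{Preliminaries}

\subsubsection*{Standard notation}

Logarithms are in base $2$. We write $\HH$, $\II$ and $\KL$ for entropy, mutual information and divergence \citep{CT06}. Inequalities between measures are pointwise. If $(Q_c)_{c\in G}$ is a Markov kernel on $G$, then $Q^j_c$ is the distribution after $j$ steps from $c$. The standard results we use are stated in Appendix~\ref{app:misc}.

\subsubsection*{Learning theory}

Throughout, $\cX$ and $\cH\subseteq\{0,1\}^\cX$ are nonempty. An \emph{example} is a pair $e=(x,y)\in\cX\times\{0,1\}$, and $h$ \emph{fits} $e$ if $h(x)=y$. A \emph{sample} is a finite sequence of examples. For a sample or a set of examples $S$, let $V(S)$ be the set of $h\in\cH$ that fit all of $S$. We call $S$ \emph{realizable} if $V(S)\neq\emptyset$.

The restriction of $\cH$ to $Y\subseteq\cX$ is $\cH_Y$. The \emph{closure} $\overline\cH$ consists of the functions whose restriction to every finite $Y$ lies in $\cH_Y$. The class is \emph{closed} if $\overline\cH=\cH$.

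\begin{definition}
$\VC(\cH)$ is the supremum of $|Y|$ over finite $Y$ with $\cH_Y=\{0,1\}^Y$. A \emph{hollow star} is a finite unrealizable set of examples whose proper subsets are all realizable. $\HS(\cH)$ is the supremum of the sizes of hollow stars.
\end{definition}

\begin{definition}
A \emph{ladder} of length $n$ consists of points $x_1,\dots,x_n$, hypotheses $c_1,\dots,c_n\in\cH$ and a label $y$, such that $c_i(x_j)=y$ if and only if $i\le j$.
\end{definition}

\subsubsection*{Information complexity}

\begin{definition}[\citealp{NSY18}]
A randomized learner $A$ is \emph{proper and consistent} if $A(S)\in V(S)$ for every realizable input $S$. Define
\[
\IC_m(\cH)=\inf_A\,\sup_p\ \underset{S\sim p^m}{\II}(S;A(S)),\qquad \IC(\cH)=\sup_m\IC_m(\cH).
\]
Here $A$ ranges over proper and consistent learners, and $p$ over distributions on examples whose support is finite and realizable.
\end{definition}

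Restricting the output of a learner cannot increase the information. Therefore
\begin{equation}\label{eq:restrict}
\IC_m(\cH_Y)\le\IC_m(\cH)\quad\text{for every finite }Y\subseteq\cX .
\end{equation}

\section{Webs and the Lower Bounds}\label{sec:lower}

\begin{definition}\label{def:web}
Let $S$ be a sample of length $t$, let $i\in[t]$ and let $c\in V(S)$. The \emph{$i$-pencil} $\ell_i(S,c)$ is the set of samples obtained from $S$ by replacing its $i$-th example with $(x,c(x))$, for $x\in\cX$. We say that this pencil has length $t$.

A \emph{$t$-web} is a finite simple graph $(U,E)$ whose edges are labeled by samples of length $t$, such that the labels at each vertex lie in a common pencil, and no $h\in\cH$ fits all the labels along a cycle. Let $\W_t(\cH)$ be the supremum of $|E|/|U|$ over all $t$-webs, and let $\W(\cH)=\sup_t\W_t(\cH)$.
\end{definition}

Stars show that $\W_t\geq1$. A web involves finitely many points, so $\W_t(\cH)$ is the supremum of $\W_t(\cH_Y)$ over finite $Y$. The same holds for $\VC$ and $\HS$.

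\begin{example}\label{ex:grid}
Let $\cX=[n]^2$, and let $\cH$ consist of the rows, the columns, the single cells and the empty set. This class is closed under intersections, it has VC and Littlestone dimension $2$, and $\HS(\cH)\le3$. Join each row to each column by an edge labeled with their common cell, as a positive example. This is a web, so $\W_1(\cH)\ge n/2$.

The class satisfies the conclusion of Corollary~\ref{cor:main}(c), with $N(h)=\{h\}$ and with $N(x)$ the three hypotheses that contain $x$. So that implication cannot be reversed.
\end{example}

\begin{example}\label{ex:thr}
Thresholds on $[n]$ have $\VC=1$ and $\HS=2$. Take a left and a right copy of $[n]$. For $i\ge0$, join left $x$ to right $x+3^i$, with label $((x,0),(x+3^i,1))$. A threshold fits exactly the edges that cross its cut. Suppose that these contain a cycle, whose longest edge has length $3^i$. One endpoint of that edge is farther than $3^{i-1}$ from the cut. The other cycle edge at this endpoint has length at most $3^{i-1}$, so it does not cross the cut, a contradiction. Thus $\W_2=\Omega(\log n)$. By Theorem~\ref{thm:lower} below, this recovers the $\Omega(\log\log n)$ bound of \citet{BMNSY18}.
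\end{example}

Webs are linked to information through the following fractional object.

\begin{definition}
Let $\cX$ be finite. An \emph{$\eps$-overlapping system of length $t$} assigns a distribution $Q_\ell$ on $\cH$ to each pencil $\ell$ of length $t$, so that
\[
\sum_{h\in V(S)}\min\{Q_\ell(h),Q_{\ell'}(h)\}\ge\eps\qquad\text{whenever }S\in\ell\cap\ell'.
\]
The case $\ell=\ell'$ is included.
\end{definition}

\begin{lemma}\label{lem:info}
Let $\cX$ be finite and $\IC_t(\cH)\le I$. Then there is an $\eps$-overlapping system of length $t$ with $\eps=2^{-2t^tI-1}$.
\end{lemma}

\begin{theorem}[\textbf{Duality}]\label{thm:dual}
Let $\cX$ be finite. If there is an $\eps$-overlapping system of length $t$, then $\W_t(\cH)\le1/\eps$. Conversely, if $\W_t(\cH)\le D$, then there is such a system with $\eps=1/(32D^2)$.
\end{theorem}

These two statements give part (c) of the next theorem. All three are proved in Appendix~\ref{app:lower}.

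\begin{theorem}[\textbf{Lower bounds}]\label{thm:lower}
There is a constant $n_0$ such that for every class $\cH$:
\begin{enumerate}[label=(\alph*),nosep]
\item If $\VC(\cH)\ge4m$, then $\IC_m(\cH)\ge m/3-1$.
\item If $\cH$ has a hollow star of size $n+1$ with $n\geq n_0$, then $\IC_m(\cH)\ge\frac18\log n-1$ for $m=\lceil\frac12n\ln n\rceil$.
\item $\log\W_t(\cH)\le2t^t\,\IC_t(\cH)+1$ for every $t$.
\end{enumerate}
\end{theorem}

\section{The Upper Bound for Compression Schemes}\label{sec:upper}

\begin{definition}\label{def:scheme}
Let $k,b\ge1$. A \emph{$(k,b)$-scheme} for $\cH$ maps each finite realizable set of examples $S$ to a function $A(S)\in\overline\cH$ that fits $S$, and has two properties.
\begin{itemize}[nosep]
\item \emph{Stable compression.} Every $S$ has a subset $K$ of size at most $k$, called a \emph{kernel}, such that $A(T)=A(S)$ whenever $K\subseteq T\subseteq S$.
\item \emph{Bounded branching.} For every finite $R$ and every $c\in V(R)$, the set $\{A(R\cup\{(x,c(x))\}):x\in\cX\}$ has at most $b$ members.
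\end{itemize}
A scheme is applied to a sample by ignoring order and repetitions.
\end{definition}

\begin{lemma}\label{lem:branch}
If a deterministic consistent learner with outputs in $\overline\cH$ has branching at most $b$, then $\W(\cH)\le b$.
\end{lemma}

\begin{proof}
Color each edge of a web by the output on its label. Each color class is a forest, so it has fewer edges than the number of vertices it touches. Each vertex touches at most $b$ colors. Hence $|E|\le b|U|$.
\end{proof}

\begin{example}\label{ex:indep}
Singletons on $[n]$ have $\VC=1$ and $\HS=n$. They have $\W\le3$, because choosing the least consistent singleton has branching at most $3$. The cube $\{0,1\}^{[n]}$ has $\VC=n$ and $\HS=2$. It has $\W\le2$ by Theorem~\ref{thm:dual}: let $Q_\ell$ be uniform on the hypotheses that fit the fixed examples of $\ell$.
\end{example}

Charging each example separately for its influence on the output would give an information bound of order $k\log(bm)$. The next proof charges random blocks of examples instead, and this removes $m$.

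\begin{theorem}[\textbf{Entropy of a scheme}]\label{thm:upper}
If $A$ is a $(k,b)$-scheme and $S\sim p^m$ for a realizable $p$, then $\HH(A(S))\le2k\log(6kb)$.
\end{theorem}

\begin{proof}
Put $Z=A(S)$, which has finite entropy. As a function of $S$, choose a set $J\subseteq[m]$ of exactly $\min\{k,m\}$ positions whose examples include a kernel. Let $\chi:[m]\to[k^2]$ be a uniformly random coloring, independent of $S$. Let $S^j$ be the part of $S$ with color $j$, and let $S^{-j}$ be the rest. The parts are independent given $\chi$, so
\[
\HH(Z)=\sum_j\II(S^j;Z\mid\chi,S^1,\dots,S^{j-1})\le\sum_j\II(S^j;Z\mid\chi,S^{-j})=\sum_j\HH(Z\mid\chi,S^{-j}).
\]
Let $n_j=\min\{2,|J\cap\chi^{-1}(j)|\}$. Since $|J|$ is fixed, $n_j$ is independent of $S$. We have $\Pr(n_j\ge1)\le1/k$ and $\Pr(n_j=2)\le1/(2k^2)$, and hence $\HH(n_j)\le\frac1k\log(6k)$.

If $n_j=0$, then $Z=A(S^{-j})$. If $n_j=1$, then $Z=A(S^{-j}\cup\{e\})$ for one example $e$ of the target, which leaves at most $b$ possibilities given $S^{-j}$. If $n_j=2$, we use $\HH(Z\mid n_j=2)=\HH(Z)$. Therefore
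\[
\HH(Z\mid\chi,S^{-j})\le\frac{\log(6k)}k+\frac{\log b}k+\frac{\HH(Z)}{2k^2}.
\]
Summing over the $k^2$ colors gives $\HH(Z)\le k\log(6kb)+\HH(Z)/2$.
\end{proof}

\section{The Construction of a Scheme}\label{sec:construction}

\begin{theorem}[\textbf{From overlap to compression}]\label{thm:construct}
Let $\cX$ be finite, $\VC(\cH)\le d$ and $\HS(\cH)\le w$. Suppose that for every $t$ there is an $\eps_t$-overlapping system of length $t$, where $\eps_t>0$. Then $\cH$ has a $(k,b)$-scheme, where $k$ and $b$ depend only on $d$, $w$ and the sequence $(\eps_t)$.
\end{theorem}

We assume the hypotheses of this theorem in this section and in Appendix~\ref{app:construction}, where the lemmas below are proved. A quantity is \emph{bounded} if it is at most a number that depends only on $d$, $w$ and $(\eps_t)$. In statements about samples of a given length, the number may also depend on that length. All arbitrary choices are made according to fixed orderings.

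A \emph{selector} of length $t$ assigns a hypothesis $a(S)\in V(S)$ to each realizable sample $S$ of length $t$. It is \emph{tame in position $i$} if it takes boundedly many values on each $i$-pencil. The first two lemmas extract deterministic structure from the overlapping systems.

\begin{lemma}\label{lem:ladder}
Every ladder has length at most $\tau$, where $\tau$ depends only on $d$ and $\eps_2$.
\end{lemma}

\begin{lemma}[Rounding]\label{lem:one}
For every $t$ and $i\in[t]$, some selector of length $t$ is tame in position $i$.
\end{lemma}

A tame selector gives each target a short list of hypotheses. To learn the label of $x$, we can ask which of the hypotheses selected for $(x,0)$ and for $(x,1)$ is on that list. If both are, we add an example and ask again. A long run of failures would form a ladder. This leads to the equality tests.

\begin{lemma}[Tags]\label{lem:tags}
There are a bounded $r\ge1$, sets of \emph{tags} $N(h)$ and $N(x)$ of size at most $r$, and functions $F_x:2^{N(x)}\to\{0,1\}$, such that
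\[
h(x)=F_x\big(N(h)\cap N(x)\big)\qquad\text{for all }h\in\cH,\ x\in\cX .
\]
\end{lemma}

For a set of tags $\sigma$, define $g_\sigma(x)=F_x(\sigma\cap N(x))$. This is the prediction we would make if $\sigma$ held all the tags of the target. Every mistake of $g_\sigma$ points to a missing tag, so we can search for the tags in a tree of bounded size. The hollow star number lets us pass over the functions $g_\sigma$ that are not in $\cH$.

\begin{lemma}[Search]\label{lem:search}
There is a bounded $q$, independent of the sample length, such that every realizable sample $S$ has a family $\Lambda(S)$ of at most $q$ sets of tags with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item $g_\sigma\in V(S)$ for every $\sigma\in\Lambda(S)$.
\item For every $h\in V(S)$, some $\sigma\in\Lambda(S)$ is contained in $N(h)$.
\item Let $(e_1,\dots,e_n)$ be realizable. If each $e_j$ is misclassified by $g_\sigma$ for some $\sigma\in\Lambda(e_1,\dots,e_{j-1})$, then $n\le q$.
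\end{enumerate}
\end{lemma}

An overlapping system relates only two pencils at a time, whereas a sample lies on pencils in all of its positions. A sunflower argument on the tags closes this gap. It removes one position at a time, at the price of longer samples.

\begin{lemma}\label{lem:all}
For every $t$, some selector of length $t$ is tame in all $t$ positions.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:construct}]
Let $a$ be given by Lemma~\ref{lem:all} for lengths $1,\dots,q$, and let $a$ be an arbitrary member of $\cH$ on the empty sample. For a realizable sample $T$ of length at most $q$, choose $\sigma\in\Lambda(T)$ with $\sigma\subseteq N(a(T))$, and put $a^*(T)=g_\sigma$. Each value of $a$ gives rise to at most $2^r$ values of $a^*$. So $a^*$ is a selector that is tame in all positions.

Fix a linear order on the examples. Given a finite realizable set $S$, start with the empty sample $T_0$. While $a^*(T_j)$ misclassifies some example of $S$, append the least such example to obtain $T_{j+1}$. By Lemma~\ref{lem:search}(iii), this stops at some $T_n$ with $n\le q$. Output $A(S)=a^*(T_n)$. The run is the same on every subset of $S$ that contains the examples of $T_n$, so these examples form a kernel.

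To bound the branching, fix $R$ and $c\in V(R)$. Let $S=R\cup\{e\}$, where $e\notin R$ varies over the examples of $c$. The example $e$ occurs in $T_j$ at most once. Let $T_j^\circ$ be $T_j$ with $e$ replaced by a blank. We show by induction on $j$ that $T_j^\circ$ and $a^*(T_j)$ take boundedly many values.

Given $T_j^\circ$, the sample $T_j$ is either determined or confined to one pencil with target $c$. So $a^*(T_j)$ takes boundedly many values. Given also $a^*(T_j)$, the next entry is either the blank or the least example of $R$ that $a^*(T_j)$ misclassifies. This completes the induction. There are at most $q$ steps, and the case $e\in R$ adds one more output. Thus the branching is bounded.
\end{proof}

\section{The Characterization}\label{sec:char}

Two lemmas, proved in Appendix~\ref{app:infinite}, take us from finite to arbitrary domains.

\begin{lemma}\label{lem:compact}
If $\cH_Y$ has a $(k,b)$-scheme for every finite $Y\subseteq\cX$, then so does $\cH$.
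\end{lemma}

\begin{lemma}\label{lem:closure}
If $\cH$ has a $(k,b)$-scheme, then $\IC(\cH)\le2k\log(6kb)$, whether or not $\cH$ is closed.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the auxiliary condition
\[
(3')\qquad \VC(\cH)<\infty,\quad\HS(\cH)<\infty,\quad\text{and}\quad\W_t(\cH)<\infty\ \text{ for every }t .
\]
Clearly (1) implies (2), and (3) implies $(3')$. Condition (2) implies $(3')$ by Theorem~\ref{thm:lower}. Indeed, parts (a) and (c) handle $\VC$ and $\W_t$. If $\HS(\cH)=\infty$, then part (b) gives $\IC_m(\cH)\ge\frac1{16}\log m-1$ for infinitely many $m$.

Assume $(3')$. By Theorem~\ref{thm:dual}, every finite restriction of $\cH$ satisfies the hypotheses of Theorem~\ref{thm:construct}, with $d=\VC(\cH)$, $w=\HS(\cH)$ and $\eps_t=1/(32\W_t(\cH)^2)$. Lemma~\ref{lem:compact} then gives (4).

Finally, (4) implies (1) by Lemma~\ref{lem:closure}, and therefore it implies $(3')$. It also gives $\W(\cH)\le b$ by Lemma~\ref{lem:branch}. So (4) implies (3).

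For the uniform bounds, note that a bound on $\IC(\cH)$, or on the three parameters, bounds $d$, $w$ and each $1/\eps_t$. Hence it bounds $k$ and $b$. Conversely, $k$ and $b$ bound $\IC(\cH)$ and $\W(\cH)$, and $\IC(\cH)$ bounds $\VC(\cH)$ and $\HS(\cH)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
A scheme for a closed class is a proper learner, so (a) follows from Theorems~\ref{thm:main} and~\ref{thm:upper}. In (b), if every $\IC_m(\cH)$ is finite, then Theorem~\ref{thm:lower}(c) gives $(3')$. The first claim in (c) is Lemma~\ref{lem:tags}.

For privacy we build a probabilistic representation, in the sense of \citet{BNS13}. Hash the tags into $[M]$ by a uniformly random map $u$. For $B\subseteq[M]$, let $h_B(x)=F_x(N(x)\cap u^{-1}(B))$. If $c$ is the target and $B=u(N(c))$, then $\Pr(h_B(x)\ne c(x))\le r^2/M$ for every $x$. By Markov's inequality, this $h_B$ has error at most $\alpha$ with probability at least $1-r^2/(\alpha M)$. Now run the purely private agnostic learner for finite classes \citep{KLNRS11} on the $2^M$ functions $h_B$. Its sample size depends only on $M$ and on the accuracy, confidence and privacy parameters.
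\end{proof}

\begin{example}\label{ex:log}
The gap below $\log m$ is sharp. On the domain $\{(n,i):0\le i\le n\}$, take the empty set and the sets $\{(n,0),(n,i)\}$ with $1\le i\le n$. This class has hollow stars of unbounded size, so $\IC=\infty$. Let the learner output the empty set if it fits, and otherwise the consistent hypothesis with least $i$. For a fixed target there are at most $m+2$ possible outputs. Hence $\IC_m\le\log(m+2)$.
\end{example}

\section{Discussion and Directions for Further Work}

Theorem~\ref{thm:main} lists three reasons why a proper and consistent learner may have to retain many bits. Shattered sets force it to record many labels. Hollow stars force it to reveal an example that is absent from the sample. Webs force it to reveal a great deal about one example that is present. If none of these occurs on a large scale, then Section~\ref{sec:construction} constructs a bounded-information learner. For a finite class, the overlapping systems that it starts from are solutions of linear programs.

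This is a general construction of the kind requested by \citet{NSY18}, but it attains $\IC(\cH)$ only up to a fast-growing function. The main remaining question is quantitative. For fixed VC dimension and hollow star number, is $\IC(\cH)$ polynomial in $\log\W(\cH)$? A second question is whether some $(k,b)$-scheme always has $k\log(6kb)$ polynomial in $1+\IC(\cH)$.

It would also be interesting to treat consistent learners that may be improper. Lemma~\ref{lem:one} uses outputs as targets, so that setting needs a different argument.

\begin{thebibliography}{99}\small

\bibitem[Assouad(1983)]{A83} P.~Assouad. Densit\'e et dimension. \emph{Ann. Inst. Fourier}, 33(3), 1983.

\bibitem[Bassily et~al.(2018)]{BMNSY18} R.~Bassily, S.~Moran, I.~Nachum, J.~Shafer and A.~Yehudayoff. Learners that use little information. \emph{ALT}, 2018.

\bibitem[Beimel et~al.(2013)]{BNS13} A.~Beimel, K.~Nissim and U.~Stemmer. Characterizing the sample complexity of private learners. \emph{ITCS}, 2013.

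\bibitem[Bollob\'as et~al.(2007)]{BJR07} B.~Bollob\'as, S.~Janson and O.~Riordan. The phase transition in inhomogeneous random graphs. \emph{Random Structures Algorithms}, 31, 2007.

\bibitem[Bousquet et~al.(2020)]{BHMZ20} O.~Bousquet, S.~Hanneke, S.~Moran and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.

\bibitem[Cover and Thomas(2006)]{CT06} T.~Cover and J.~Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Floyd and Warmuth(1995)]{FW95} S.~Floyd and M.~Warmuth. Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Machine Learning}, 21, 1995.

\bibitem[Haghifam et~al.(2021)]{HDMR21} M.~Haghifam, G.~K.~Dziugaite, S.~Moran and D.~M.~Roy. Towards a unified information-theoretic framework for generalization. \emph{NeurIPS}, 2021.

\bibitem[Hambardzumyan et~al.(2023)]{HHH23} L.~Hambardzumyan, H.~Hatami and P.~Hatami. Dimension-free bounds and structural results in communication complexity. \emph{Israel J. Math.}, 253, 2023.

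\bibitem[Hanneke et~al.(2021)]{HLM21} S.~Hanneke, R.~Livni and S.~Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. \emph{COLT}, 2021.

\bibitem[Hanneke and Wang(2026)]{HW26} S.~Hanneke and J.~Wang. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.

\bibitem[Haussler(1995)]{H95} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69, 1995.

\bibitem[Haussler and Welzl(1987)]{HW87} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2, 1987.

\bibitem[Hrushovski and Pillay(1987)]{HP87} E.~Hrushovski and A.~Pillay. Weakly normal groups. \emph{Logic Colloquium '85}, 1987.

\bibitem[Kasiviswanathan et~al.(2011)]{KLNRS11} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova and A.~Smith. What can we learn privately? \emph{SIAM J. Comput.}, 40, 2011.

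\bibitem[Littlestone and Warmuth(1986)]{LW86} N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem[Livni and Moran(2020)]{LM20} R.~Livni and S.~Moran. A limitation of the PAC-Bayes framework. \emph{NeurIPS}, 2020.

\bibitem[Moran et~al.(2023)]{MSS23} S.~Moran, H.~Schefler and J.~Shafer. The Bayesian stability zoo. \emph{NeurIPS}, 2023.

\bibitem[Moran and Yehudayoff(2016)]{MY16} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{J. ACM}, 63, 2016.

\bibitem[Nachum et~al.(2018)]{NSY18} I.~Nachum, J.~Shafer and A.~Yehudayoff. A direct sum result for the information complexity of learning. \emph{COLT}, 2018. arXiv:1804.05474.

\bibitem[Nachum and Yehudayoff(2019)]{NY19} I.~Nachum and A.~Yehudayoff. Average-case information complexity of learning. \emph{ALT}, 2019.

\bibitem[Pradeep et~al.(2022)]{PNG22} A.~Pradeep, I.~Nachum and M.~Gastpar. Finite Littlestone dimension implies finite information complexity. \emph{ISIT}, 2022.

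\bibitem[Steinke and Zakynthinou(2020)]{SZ20} T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual information. \emph{COLT}, 2020.

\bibitem[Xu and Raginsky(2017)]{XR17} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Webs and the Lower Bounds}\label{app:lower}

For distributions $Q,Q'$ and a set $V$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big(\sum_{h\in V}\sqrt{Q(h)Q'(h)}\Big)^2\le2\sum_{h\in V}\min\{Q(h),Q'(h)\},
\end{equation}
because $QQ'=\min\{Q,Q'\}\max\{Q,Q'\}$ and $\sum_h\max\{Q(h),Q'(h)\}\le2$.

\begin{proof}[Proof of Lemma~\ref{lem:info}]
By compactness, some learner $A$ attains $\IC_t(\cH)$. Let $\mu_S$ be the law of $A(S)$. Fix an $i$-pencil $\ell$ with target $c$ and fixed examples $(e_j)_{j\ne i}$. Let $\nu$ be any distribution on the examples of $c$. Then $p=\frac1t(\nu+\sum_{j\ne i}\delta_{e_j})$ is realizable.

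Generate $S\sim p^t$ by first drawing the vector $J\in[t]^t$ of mixture components, where component $i$ is $\nu$. The output is independent of $J$ given $S$, so
\[
I\ge\II(S;A(S))\ge\II(S;A(S)\mid J)\ge t^{-t}\,\II\big(S;A(S)\mid J=(1,\dots,t)\big).
\]
Given $J=(1,\dots,t)$, the sample is the member of $\ell$ whose $i$-th example is drawn from $\nu$. Since $\nu$ is arbitrary, Lemma~\ref{lem:capacity} gives a distribution $Q_\ell$ with $\KL(\mu_S\|Q_\ell)\le t^tI$ for all $S\in\ell$. For $S\in\ell\cap\ell'$, Jensen's inequality gives
\[
\sum_{h\in V(S)}\sqrt{Q_\ell(h)Q_{\ell'}(h)}\ge\E_{h\sim\mu_S}\frac{\sqrt{Q_\ell(h)Q_{\ell'}(h)}}{\mu_S(h)}\ge2^{-\frac12\KL(\mu_S\|Q_\ell)-\frac12\KL(\mu_S\|Q_{\ell'})}\ge2^{-t^tI}.
\]
Now apply \eqref{eq:cs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Take an $\eps$-overlapping system and a $t$-web $(U,E)$. For a vertex $u$, let $Q_u$ be the distribution of a pencil that contains the labels at $u$. The edges whose labels are fitted by $h$ form a forest $E_h$. Root its trees and charge each edge to its child endpoint. This gives
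\[
\sum_{uv\in E_h}\min\{Q_u(h),Q_v(h)\}\le\sum_{u\in U}Q_u(h).
\]
Summing over $h$ gives $\eps|E|\le|U|$.

For the converse, let $\Omega$ be the finite set of triples $(S,\ell,\ell')$ with $S\in\ell\cap\ell'$. For $h\in\cH$ and a nonnegative function $f$ on pencils, define $v_{h,f}\in\mathbb R^\Omega$ by
\[
v_{h,f}(S,\ell,\ell')=\mathbf 1[h\in V(S)]\,f(\ell)f(\ell')-\frac{f(\ell)^2+f(\ell')^2}{8D}.
\]
We claim that for every distribution $\pi$ on $\Omega$, some $v_{h,f}$ has positive expectation.

We may assume that $\pi$ is symmetric in $\ell$ and $\ell'$. Let $\pi_1$ be the marginal of $\ell$. On the support of $\pi_1$, define the symmetric nonnegative matrices
\[
M_h(\ell,\ell')=\sum_{S:\,h\in V(S)}\frac{\pi(S,\ell,\ell')}{\sqrt{\pi_1(\ell)\pi_1(\ell')}} .
\]
Suppose that every $M_h$ has spectral radius less than $1/(3D)$. We build a dense web from an inhomogeneous random graph, as in the model of \citet{BJR07}. Assign independent pencils drawn from $\pi_1$ to $n$ vertices. Independently for each pair of vertices, with pencils $\ell$ and $\ell'$, place at most one edge. The edge is present and labeled $S$ with probability
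\[
\frac{3D}n\cdot\frac{\pi(S,\ell,\ell')}{\pi_1(\ell)\pi_1(\ell')} .
\]
This is well defined for large $n$, and the expected number of edges is $3D(n-1)/2$. The expected number of cycles that are fitted by some hypothesis is at most $\sum_h\sum_{j\ge3}(3D)^j\operatorname{tr}(M_h^j)$. This sum is finite and does not depend on $n$. Deleting one edge from each such cycle leaves a $t$-web. For large $n$ its expected number of edges exceeds $Dn$, contradicting $\W_t(\cH)\le D$.

So some $M_h$ has spectral radius at least $1/(3D)$. By the Perron--Frobenius theorem, this is an eigenvalue with a nonnegative unit eigenvector $z$. Put $f=z/\sqrt{\pi_1}$ on the support of $\pi_1$, and $f=0$ elsewhere. Then $\E_\pi v_{h,f}\ge\frac1{3D}-\frac1{4D}>0$, which proves the claim.

By the claim and the separating hyperplane theorem, the convex cone generated by the vectors $v_{h,f}$ meets the open positive orthant. Scalars can be absorbed into $f$. So there are finitely many pairs $(h_j,f_j)$ such that $\sum_jv_{h_j,f_j}$ is positive everywhere. Put $q_\ell(h)=\sum_{j:h_j=h}f_j(\ell)^2$ and $|q_\ell|=\sum_hq_\ell(h)$. For $S\in\ell\cap\ell'$,
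\[
\sum_{h\in V(S)}\sqrt{q_\ell(h)q_{\ell'}(h)}\ge\sum_{j:\,h_j\in V(S)}f_j(\ell)f_j(\ell')>\frac{|q_\ell|+|q_{\ell'}|}{8D}\ge\frac{\sqrt{|q_\ell||q_{\ell'}|}}{4D}.
\]
Taking $\ell=\ell'$ shows that $|q_\ell|>0$. Set $Q_\ell=q_\ell/|q_\ell|$ and apply \eqref{eq:cs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:restrict} we may assume that $\cX$ is finite. Part (c) then follows from Lemma~\ref{lem:info} and Theorem~\ref{thm:dual}. For the other parts, let $h$ be the output of any proper and consistent learner.

(a) Label a shattered set of size $4m$ uniformly at random, and let $p$ be uniform on the resulting examples. Given $S$ and $h$, the labels of the unseen points are uniform, and there are at least $3m$ of them. So $h$ has error at least $3/8$ with probability at least $1/2$. Fix a labeling for which this remains true. A fixed hypothesis with error at least $3/8$ fits $S$ with probability at most $(5/8)^m$. Lemma~\ref{lem:event} gives $\II(S;h)\ge\frac m2\log\frac85-1\ge\frac m3-1$.

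(b) Let $e_0,\dots,e_n$ be the hollow star. Choose $i$ uniformly, and let $p$ be uniform on $\{e_j:j\ne i\}$. Let $j(h)$ be the first index of an example of the star that $h$ misclassifies. Given $S$ and $h$, the index $i$ is uniform among the indices missing from $S$. For large $n$, the coupon collector bound shows that at least two indices are missing with probability at least $1/2$. Hence $\Pr(j(h)\ne i)\ge1/4$. Fix an $i$ for which this remains true. A fixed hypothesis $h$ with $j(h)\ne i$ fits $S$ with probability at most $(1-1/n)^m\le n^{-1/2}$. Lemma~\ref{lem:event} gives the bound.
\end{proof}

\subsection{The Construction}\label{app:construction}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
Take a ladder. For $i<j$, let $S_{ij}=((x_i,1-y),(x_j,y))$. The pencil $\ell_2(S_{ij},c_{i+1})$ depends only on $i$, and the pencil $\ell_1(S_{ij},c_j)$ depends only on $j$. Call their distributions $Q_i$ and $Q'_j$. Put $\eps=\eps_2$, $u=\lceil3/\eps\rceil$ and $\eta=\eps/(2u)$. Color a triple $i<j<j'$ red if $Q'_{j'}(V(S_{ij}))\ge\eta$, and blue otherwise. By Ramsey's theorem for triples, it suffices to bound the size of monochromatic sets.

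Consider a red set with last index $j'$. For the other indices $i$ in the set, the sets $V((x_i,y))$ have pairwise symmetric differences of $Q'_{j'}$-measure at least $\eta$. Lemma~\ref{lem:vc}(a) bounds their number.

Suppose that $i<j_1<\dots<j_u$ is a blue set. Let $V_s=V(S_{ij_s})$, and let $\nu_s$ be the restriction of $\min\{Q_i,Q'_{j_s}\}$ to $V_s$. Then $\nu_s$ has mass at least $\eps$, and $\nu_s(V_{s'})<\eta$ for $s'<s$. So $Q_i(V_s\setminus\bigcup_{s'<s}V_{s'})\ge\eps/2$ for every $s$. These $u$ sets are disjoint and $u\eps/2>1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
We define the selector separately for each choice $R$ of the examples outside position $i$. Put $G=V(R)$ and $\eps=\eps_t$. Consider only examples $e$ for which $V_e=G\cap V(e)$ is nonempty. We must choose $a(e)\in V_e$ so that $\{a(e):c\in V_e\}$ has bounded size for each $c\in G$.

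For $c\in G$, take the distribution of the $i$-pencil with fixed examples $R$ and target $c$. Let $Q_c$ be this distribution conditioned on $G$. Then $Q$ is a Markov kernel on $G$. Conditioning only increases probabilities on $G$. So for $c,c'\in V_e$ there is a distribution $\nu$ on $V_e$ with $\eps\nu\le Q_c$ and $\eps\nu\le Q_{c'}$.

\emph{Step 1: many targets.} For any $c_1,\dots,c_{2^j}\in V_e$ there is a distribution $\nu$ on $V_e$ such that
\begin{equation}\label{eq:tour}
\eps^j\nu\le Q^j_{c_s}\qquad\text{for all }s .
\end{equation}
For $j=0$ take a point mass. To pass from $j$ to $j+1$, let $\nu_1$ and $\nu_2$ serve the two halves of the list. Draw $h_1\sim\nu_1$ and $h_2\sim\nu_2$, and let $\nu$ be the average of the distributions that serve the pair $h_1,h_2$. For $c$ in the first half, $\eps\nu\le\E_{h_1}Q_{h_1}\le\eps^{-j}Q_c^{j+1}$. The second half is symmetric.

\emph{Step 2: all targets.} Choose the least $n=2^j$ with $(1-\eps)^n\le1/4$. Put $P=Q^{j+1}$ and $\gamma=\eps^j/(4n)$. We find a distribution $\mu_e$ on $V_e$ such that for every $c\in V_e$ and every $B\subseteq G$,
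\begin{equation}\label{eq:dom}
\mu_e(B)\ge\tfrac12\quad\Longrightarrow\quad P_c(B)\ge\gamma .
\end{equation}
Fix $c_0\in V_e$, and let $\rho$ be $Q_{c_0}$ conditioned on $V_e$. Draw $h_1,\dots,h_n$ independently from $\rho$. Let $\mu_e$ be the average of the distributions that \eqref{eq:tour} provides for $h_1,\dots,h_n$.

Given $c\in V_e$, mark each $h_s$ independently with probability $\min\{1,Q_c(h_s)/\rho(h_s)\}$. The probability that $h_s$ equals $h$ and is marked is $\min\{\rho(h),Q_c(h)\}$. These probabilities sum to at least $\eps$. So nothing is marked with probability at most $1/4$, and
\[
\mu_e(B)\le\tfrac14+\sum_{s=1}^n\E\big[\mathbf 1[h_s\text{ is marked}]\,\eps^{-j}Q^j_{h_s}(B)\big]\le\tfrac14+n\eps^{-j}P_c(B).
\]
This proves \eqref{eq:dom}.

\emph{Step 3: rounding.} Call $e$ and $e'$ \emph{close} if $\mu_e(V_{e'})\ge1/2$ and $\mu_{e'}(V_e)\ge1/2$. This relation is reflexive and symmetric. Let $Z$ be a maximal set of examples no two of which are close. Then each $e$ is close to some $z(e)\in Z$. For $z\in Z$, Lemma~\ref{lem:vc}(b) gives a set $B_z\subseteq G$ of bounded size that meets every $V_e$ with $\mu_z(V_e)\ge1/2$. Choose $a(e)\in B_{z(e)}\cap V_e$.

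Fix $c\in G$. It remains to bound the size of $Z_c=\{z(e):c\in V_e\}$. By \eqref{eq:dom}, $P_c(V_z)\ge\gamma$ for every $z\in Z_c$. Let $z,z'\in Z_c$ be distinct. They are not close, so without loss of generality $\mu_z(V_z\setminus V_{z'})>1/2$. By \eqref{eq:dom} again, $P_h(V_z\setminus V_{z'})\ge\gamma$ for every $h\in V_z$. Therefore
\[
P^2_c(V_z\triangle V_{z'})\ge\sum_{h\in V_z}P_c(h)\,P_h(V_z\setminus V_{z'})\ge\gamma^2 .
\]
Lemma~\ref{lem:vc}(a), applied to the distribution $P_c^2$, bounds $|Z_c|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tags}]
We build a rooted tree. Each node $v$ carries a realizable sample $R_v$ and a set $Y_v\subseteq\cX$. The root carries the empty sample and $\cX$. Let $a_v(e)$ be the value on $(R_v,e)$ of a selector that is tame in its last position (Lemma~\ref{lem:one}). For $c\in V(R_v)$, put $L_v(c)=\{a_v((x,c(x))):x\in\cX\}$.

A point $x\in Y_v$ is \emph{open} at $v$ if both of its labels are realizable together with $R_v$. Its \emph{key} is then the pair $(h_0,h_1)=(a_v((x,0)),a_v((x,1)))$. For each key that occurs, let $Y$ be the set of open points with that key, and pick $z\in Y$. Create two children of $v$. Both carry $Y$, and they carry the samples $(R_v,(z,0))$ and $(R_v,(z,1))$.

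The tree has depth at most $2\tau$. To see this, take a path from the root whose $i$-th step uses the key $(h^i_0,h^i_1)$ and the example $(z_i,y_i)$. For both labels $y$ we have $h^i_y(z_j)=y$ when $j\ge i$, and $h^i_y(z_j)=y_j$ when $j<i$. Choose $y$ so that at least half of the indices have $y_j=1-y$. On these indices, the points $z_j$ and the hypotheses $h^i_y$ form a ladder. Since the depth is bounded, all the lists $L_v(c)$ have bounded size.

A point $x$ \emph{visits} $v$ if $x\in Y_v$. Every hypothesis visits the root. If $c$ visits $v$, then it visits the child with key $(h_0,h_1)$ and new example $(z,y)$ exactly when $h_0,h_1\in L_v(c)$ and $c(z)=y$. Thus $c\in V(R_v)$ whenever $c$ visits $v$. A point visits at most two children of each node, and a hypothesis visits at most $|L_v(c)|^2$. So each of them visits boundedly many nodes.

Let $N(c)$ consist of the nodes $v$ that $c$ visits, together with the pairs $(v,h)$ for such $v$ and $h\in L_v(c)$. Let $N(x)$ consist of the nodes $v$ that $x$ visits, together with the pairs $(v,h_0)$ and $(v,h_1)$ whenever $x$ is open at $v$ with key $(h_0,h_1)$. These sets have bounded size.

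We compute $c(x)$ from $x$ and $N(c)\cap N(x)$ by walking down from the root, through nodes that both $c$ and $x$ visit. If $x$ is not open at the current node $v$, then $R_v$ forces its label. Otherwise let $(h_0,h_1)$ be its key. We know that $(v,h_{c(x)})\in N(c)$. So if only one of $(v,h_0)$ and $(v,h_1)$ lies in $N(c)$, we have found $c(x)$. If both do, then $c$ visits exactly one of the two children that $x$ visits. That child belongs to $N(c)\cap N(x)$, and we move to it. The walk ends because the tree is finite. This defines $F_x$ on the subsets that occur, and we extend it arbitrarily to the others.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Lemma~\ref{lem:tags} implies the following, for $h\in\cH$:
\begin{equation}\label{eq:missing}
\text{if $\sigma\subseteq N(h)$ and $g_\sigma(x)\ne h(x)$, then $N(h)\cap N(x)$ contains a tag outside $\sigma$.}
\end{equation}
If $g_\sigma\notin\cH$, then the graph of $g_\sigma$ is a finite unrealizable set, so it contains a hollow star. Fix one, and let $X_\sigma$ be its set of points. Then $|X_\sigma|\le w$, and every $h\in\cH$ disagrees with $g_\sigma$ somewhere on $X_\sigma$.

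Given $S$, build a tree whose nodes are labeled by sets of tags, with $\emptyset$ at the root. At a node labeled $\sigma$, use the first rule that applies.
\begin{enumerate}[nosep]
\item If $|\sigma|>r$, the node has no children.
\item If $g_\sigma\notin\cH$, its children are $\sigma\cup\{u\}$ for $u\in\bigcup_{x\in X_\sigma}N(x)\setminus\sigma$.
\item If $g_\sigma$ misclassifies an example of $S$, let $x$ be the point of the first such example. The children are $\sigma\cup\{u\}$ for $u\in N(x)\setminus\sigma$.
\item Otherwise the node is a \emph{live} leaf.
\end{enumerate}
The tree has at most $q=\sum_{j=0}^{r+1}(wr)^j$ nodes. Let $\Lambda(S)$ be the set of labels of live leaves. Property (i) is immediate.

For (ii), let $h\in V(S)$. By \eqref{eq:missing}, a node that is not live and whose label lies in $N(h)$ has a child whose label lies in $N(h)$. Following such children from the root leads to a live leaf.

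For (iii), append an example to $S$. Every node that was not live stays so and keeps its children. A live leaf whose function misclassifies the new example stops being live. Thus each $e_j$ increases the number of nodes that are not live, and this number never exceeds $q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:all}]
\emph{Two positions.} We first find a selector of length $t$ that is tame in two given positions $i$ and $i'$. By Lemma~\ref{lem:one}, take $a$ tame in position $i$ and $a'$ tame in position $i'$. Given $S$, put $\ell=\ell_i(S,a(S))$ and $\ell'=\ell_{i'}(S,a'(S))$. Write $\cH[\sigma]=\{h\in\cH:\sigma\subseteq N(h)\}$. The sets $\cH[\sigma]$ with $\sigma\in\Lambda(S)$ cover $V(S)$. By the overlap property, one of them has measure at least $\eps_t/q$ under both $Q_\ell$ and $Q_{\ell'}$. Select $g_\sigma$ for this $\sigma$.

As $S$ ranges over an $i$-pencil, $a(S)$ takes boundedly many values, and so does $\ell$. Every hypothesis lies in at most $2^r$ of the sets $\cH[\sigma]$. So for each $\ell$, at most $2^rq/\eps_t$ of these sets have $Q_\ell$-measure at least $\eps_t/q$. Hence the selector is tame in position $i$, and likewise in position $i'$.

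\emph{More positions.} We prove by induction on $j$ that for every $t\ge j$, some selector of length $t$ is tame in positions $1,\dots,j$. The cases $j\le2$ are done, so let $j\ge3$. For each $i<j$, let $c_i$ be a selector of length $t$ that is tame in positions $i$ and $j$. By induction, let $a'$ be a selector of length $t+r$ that is tame in positions $1,\dots,j-1$.

Let $e=(x,y)$ be an example and $D\subseteq N(x)$. The \emph{pattern} of $e$ over $D$ is $\{\sigma\subseteq D:F_x(\sigma)=y\}$. Its \emph{petal} over $D$ is $N(x)\setminus D$. By Lemma~\ref{lem:tags},
\begin{equation}\label{eq:petal}
\text{if $N(h)$ misses the petal, then $h$ fits $e$ if and only if $N(h)\cap D$ is in the pattern.}
\end{equation}
For each set of tags $D$ and each $\Pi\subseteq2^D$, fix a list $Z(D,\Pi)$ of examples whose tag sets contain $D$, whose patterns over $D$ equal $\Pi$, and whose petals are pairwise disjoint. An example with an empty petal may be repeated. Take the list to be maximal subject to having length at most $n=jr+r+1$. Call it \emph{short} if its length is less than $n$. These lists do not depend on the input.

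Now let $S$ be a realizable sample of length $t$, with $j$-th example $e=(x,y)$. Put $M=\bigcup_{i<j}N(c_i(S))$, so that $|M|\le jr$. Start with $D=M\cap N(x)$, and repeat the following round. In it, $\Pi$ is the pattern of $e$ over the current $D$.
\begin{enumerate}[label=(\alph*)]
\item Suppose $Z(D,\Pi)$ is short. By maximality, the petal of $e$ shares a tag with a petal from the list. Add this tag to $D$.
\item Suppose it is not short. Let $Z'$ consist of the first $r+1$ members of the list whose petals miss $M$. Form $S'$ from $S$ by deleting the $j$-th example and appending $Z'$. Each $c_i(S)$ fits $e$, and its tags miss the petals of $e$ and of $Z'$. By \eqref{eq:petal}, $c_i(S)\in V(S')$. In particular $S'$ is realizable, and we set $h=a'(S')$.

If $h$ fits $e$, then $h\in V(S)$, and we output $h$. Suppose that it does not. The set $N(h)$ misses one of the $r+1$ disjoint petals of $Z'$, so $N(h)\cap D\in\Pi$ by \eqref{eq:petal}. Since $h$ does not fit $e$, the set $N(h)$ must contain a tag from the petal of $e$. Add this tag to $D$.
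\end{enumerate}
The set $D\subseteq N(x)$ grows in every round but the last. So there are at most $r+1$ rounds, and we have defined a selector.

Let $S$ range over a $j$-pencil. Each $c_i(S)$ takes boundedly many values. Hence so do $M$ and the initial set $D\subseteq M$. Suppose that $D$ takes boundedly many values at the start of a round. Then so does $\Pi$, since $|D|\le r$. The triple $(D,\Pi,M)$ determines the list. In case (b) it also determines $Z'$, $S'$ and $h$, because the examples outside position $j$ are fixed. The added tag comes from a petal of the list or from $N(h)$. So $D$ takes boundedly many values at the start of the next round too. It follows that the output takes boundedly many values.

Finally, let $S$ range over an $i$-pencil with $i<j$. Now $e$ is fixed. There are at most $2^r$ choices of $D$, and each determines $\Pi$. So there are at most $2^{r+n}$ choices of $Z'$. The sample $S'$ lies in the pencil $\ell_i(S',c_i(S))$, which is determined by $Z'$ and $c_i(S)$. Thus $S'$ lies in one of boundedly many $i$-pencils. On each of them $a'$ takes boundedly many values, so the selector is tame in position $i$.
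\end{proof}

\subsection{Infinite Domains}\label{app:infinite}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Let $A_Y$ be a $(k,b)$-scheme for $\cH_Y$. Take an ultrafilter on the nonempty finite subsets of $\cX$ that contains $\{Y:Y\supseteq Y_0\}$ for every finite $Y_0$. Define $A(S)(x)$ as the limit of $A_Y(S)(x)$ along this ultrafilter. Then $A(S)\in\overline\cH$, and $A(S)$ fits $S$.

The set $S$ has finitely many subsets, so one of them is a kernel for almost every $A_Y$. It is then a kernel for $A$. Suppose that $b+1$ one-example extensions of $R$, all labeled by $c$, had distinct outputs under $A$. Finitely many points would distinguish these outputs. So the outputs would also be distinct under some $A_Y$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
Let $A$ be the scheme and $I=2k\log(6kb)$. Restricting the outputs of $A$ to a finite set $Y$ gives a proper and consistent learner for $\cH_Y$. So $\IC(\cH_Y)\le I$ by Theorem~\ref{thm:upper}. By Theorem~\ref{thm:lower} and Lemmas~\ref{lem:info} and~\ref{lem:ladder}, all ladders in $\cH$ have length at most some finite $\tau$.

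We claim that each $g\in\overline\cH$ has a sequence $h_1,h_2,\ldots\in\cH$ such that, at every point, at most $\tau$ terms disagree with $g$. Start with $Y_0=\emptyset$. Choose $h_n\in\cH$ that agrees with $g$ on $Y_{n-1}$. Then choose a finite set $Y_n\supseteq Y_{n-1}$ on which the map $x\mapsto(g(x),h_1(x),\dots,h_n(x))$ attains all of its values.

Suppose that $h_{n_1},\dots,h_{n_u}$ disagree with $g$ at $x$, where $n_1<\dots<n_u$. Pick $z_j\in Y_{n_j}$ at which $g,h_1,\dots,h_{n_j}$ take the same values as at $x$. Then $h_{n_i}(z_j)=1-g(x)$ if and only if $i\le j$. This is a ladder, so $u\le\tau$, and the claim follows.

Fix such a sequence for each $g$, and fix an integer $L>m\tau$. On a sample $S$ of size $m$, compute $g=A(S)$. Choose $n$ uniformly among the indices in $[L]$ for which the term $h_n$ of its sequence fits $S$, and output $h_n$. There are at least $L-m\tau$ such indices. This learner is proper and consistent, and its information is at most
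\[
\II(S;g,n)=\HH(g)+\HH(n\mid g)-\HH(n\mid S)\le I+\log\frac L{L-m\tau}.
\]
Letting $L\to\infty$ gives $\IC_m(\cH)\le I$.
\end{proof}

\section{Miscellaneous}\label{app:misc}

\begin{lemma}[\citealp{BMNSY18}, Section 4.1]\label{lem:event}
Let $S$ and $h$ be random variables with finite ranges. Let $B$ be a set of pairs such that $\Pr((S,h')\in B)\le\alpha$ for every fixed $h'$. Then $\II(S;h)\ge\Pr((S,h)\in B)\log(1/\alpha)-1$.
\end{lemma}

\begin{lemma}[Redundancy equals capacity; \citealp{CT06}, Theorem 13.1.1]\label{lem:capacity}
Let $(\mu_s)_s$ be a channel with finite alphabets. Suppose that the mutual information between its input and its output is at most $C$ for every input distribution. Then there is a distribution $Q$ with $\KL(\mu_s\|Q)\le C$ for all $s$.
\end{lemma}

If $\VC(\cH)\le d$, then the family of sets $V(e)\subseteq\cH$ has VC dimension bounded by a function of $d$ \citep{A83}. The packing theorem \citep{H95} and the $\eps$-net theorem \citep{HW87} therefore give the following.

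\begin{lemma}\label{lem:vc}
For all $d$ and $\eta>0$ there is a number $C$ such that the following hold for every finite class $\cH$ with $\VC(\cH)\le d$ and every distribution $P$ on $\cH$.
\begin{enumerate}[label=(\alph*),nosep]
\item Any family of sets $V(e)$ whose pairwise symmetric differences have $P$-measure at least $\eta$ has at most $C$ members.
\item Some set of at most $C$ hypotheses in the support of $P$ meets every $V(e)$ with $P(V(e))\ge\eta$.
\end{enumerate}
\end{lemma}

\end{document}
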